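# For long four-letter codons, the number of critical modes is limited by the contrast of misreading rates and not by the coloring number

Claude

*Autonomous unpublished manuscript*

**Abstract**. When a code emerges in a noisy channel, its form is set by the first excited modes of the Laplacian of misreading errors. Tlusty proposed that the coloring number of the codon graph bounds the number of these modes. For the $N=4^\ell$ codons of length $\ell$, that number is of order $\sqrt{\ell N}$. We construct symmetric, arbitrarily accurate readers with $N^{1-o(1)}$ exactly degenerate critical modes as $\ell\to\infty$. Every single-letter error has positive probability in these readers, and no other error occurs. The same holds for every fixed prime-power alphabet, and for triplets over alphabets of size $2^e$ as $e\to\infty$. What does limit the modes is the contrast $K$, the ratio of the largest misreading rate to the smallest. For a fixed even alphabet size and $(\log\ell)^{\omega(1)}\le K\le\ell$, the largest possible number of modes is $\exp(K^{1+o(1)})$. With four letters, reaching the coloring number requires $K>\ell/6$, and for large $\ell$ a contrast polynomial in $\ell$ suffices to exceed it. The constructions are asymptotic and do not decide the case of the natural 48- and 64-codon graphs.

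## 1. Introduction

A molecular reader sometimes takes one word for another. The likely mistakes form a graph on the words, and a code that tolerates them must vary slowly along this graph. In the model of Tlusty (2007a), a code appears when the random assignment of codons to amino-acids becomes unstable. The unstable directions are the first excited modes of the graph Laplacian, and their number, together with the ground state, is identified with the number of amino-acids. That paper bounds this count by the coloring number of the surface that carries the graph, which gives 20 for 48 codons and 25 for 64. The bound has also been applied to the longer words read by transcription factors (Itzkovitz et al., 2006).

The bound is a theorem when the eigenspace is *tight*, as it is for uniform misreading (Tlusty, 2007b). Without tightness, bounds of this form can fail. Counterexamples are known on certain hyperbolic surfaces (Fortier Bourque et al., 2023) and on graphs embedded in surfaces (Kaluža and Koval, 2024). Large multiplicities have also been obtained from group representations (Haiman et al., 2021) and from linear codes with many words of minimum weight (Ashikhmin et al., 2001; Cioabă et al., 2014; d'Orsi et al., 2024).

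In all of these examples the graph or surface is chosen to suit the construction. The codon graph is given in advance, and all of its edges must be present. One may draw a good graph inside it and make the remaining errors rare, but this generally splits the degenerate eigenvalue. The standard remedy is transversality (Colin de Verdière, 1990). It applies only to multiplicities $m$ with $m(m+1)/2\le E+1$, where $E$ is the number of edges (Pendavingh, 1998), and so stays at the scale of the coloring number. We know of no earlier counterexample on a codon graph.

Here we arrange for the unwanted errors to cancel exactly. We first define the contrast of a reader and note the limit that it imposes. We then show that the coloring bound fails by almost a square, and that the limit set by the contrast has the correct exponent. We close with the limitations of these results. The constructions are proved in the appendices.

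## 2. A reader is a weighted codon graph with a natural contrast

The codons are the $N=q^\ell$ words of length $\ell$ over $q\ge2$ letters. Two codons are adjacent if they differ in one letter, so there are $E=\ell(q-1)N/2$ edges. A *reader* assigns a strictly positive rate to every edge. Its Laplacian $\Delta$ is the symmetric matrix whose quadratic form is the sum over edges of the rate times $|f(x)-f(x')|^2$. We write $\Delta_0$ for the uniform reader, whose rates are all 1.

For small $\tau>0$, the matrix $R=I-\tau\Delta$ is a symmetric, positive definite reading matrix, and it is as accurate as we wish. The codon factors of the critical modes (Tlusty, 2007a, Eqs. 3–4 and Appendix B) then form the eigenspace of the second eigenvalue $\lambda_2$ of $\Delta$. We call its dimension $m$ the *number of modes*. The proposed bound is

$$(1)\qquad m+1\le chr(\gamma)=\Big\lfloor \tfrac12\big(7+\sqrt{1+48\gamma}\big)\Big\rfloor ,$$

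where $\gamma=1-(N-E+F)/2$ for a cellular embedding with $F$ faces. Since $\gamma\le E/2$, every such embedding satisfies

$$(2)\qquad chr(\gamma)\le 4+\sqrt{3\ell(q-1)N}.$$

For $q=4$ and $\ell\ge3$, the inequality $F\le2E/3$ gives $\gamma\ge N(\ell-2)/4$, and so $chr(\gamma)\ge2^\ell$.

The *contrast* of a reader is its largest rate divided by its smallest. Let $m(\ell,q)$ be the largest number of modes of any reader, and $m(\ell,q,K)$ the largest among readers of contrast at most $K$. For $1\le K\le\ell$,

$$(3)\qquad m(\ell,q,K)+1\le\sum_{j\le K}\binom \ell j(q-1)^j\le\Big(\frac{\mathrm e(q-1)\ell}{K}\Big)^K .$$

To see this, scale the rates into $[1,K]$, so that $\Delta_0\le\Delta\le K\Delta_0$. The eigenvalues of $\Delta_0$ are $qj$, with multiplicities $\binom\ell j(q-1)^j$. Thus $\lambda_2\le qK$, and by the min-max principle $\Delta_0$ has at least $m+1$ eigenvalues not exceeding $qK$.

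For four letters and $\ell\ge3$, Eq. 3 shows that equality in Eq. 1, or its violation, requires $K>\ell/6$, because $(18\mathrm e)^{1/6}<2$.

## 3. Large codon graphs carry far more modes than the coloring number

**Theorem 1.**

(a) *Fix a prime power $q$. There is a constant $C$ such that, for all large $\ell$,*
$$m(\ell,q)\ge N\exp\big(-C\sqrt\ell\,\log\ell\big).$$
*For every $\delta>0$ there is also a constant $A$ such that $m(\ell,q,\ell^A)\ge N^{1-\delta}$ for all large $\ell$.*

(b) *Fix $\ell$ and a prime $p$. There is a constant $C$ such that, for $q=p^e$ and all large $e$,*
$$m(\ell,q)\ge N\exp\big(-C\sqrt e\,\log e\big).$$

For four-letter words, Theorem 1 gives $4^{\ell-o(\ell)}$ modes, while the coloring number is at most $4+3\sqrt\ell\,2^\ell$. For triplets it gives $q^{3-o(1)}$ modes, while the coloring number is at most $4+3q^2$. In both regimes the trivial bound $m<N$ cannot be improved by any power of $N$.

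The reader in the proof looks at a few checksums of the codon. Its Laplacian therefore splits into a very large number of small sectors (Appendix A). In certain sectors, which we call *silent*, the errors of the uniform reader interfere destructively and $\Delta_0$ acts as a scalar. The cancellation resembles an Aharonov–Bohm cage (Vidal et al., 1998).

We build a sparse network of errors whose first excited level is shared by many sectors, all of them silent (Appendices B and C). Adding a small multiple of $\Delta_0$ then switches on every remaining error and moves this level without splitting it.

## 4. The contrast sets the number of modes

Eq. 3 allows a number of modes that is exponential in the contrast. This growth is attained, up to a lower-order term in the exponent of $K$.

**Theorem 2.** *Fix an even $q$. There are constants $C$ and $K_0$ such that, whenever $K_0\le K\le\ell$,*
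$$K\exp\big(-C\sqrt{\log K}\,\log\log K\big)\le\log m(\ell,q,K)\le K\log\frac{\mathrm e q\ell}{K}.$$
*In particular, $\log m(\ell,q,K)=K^{1+o(1)}$ if $K\le\ell$ and $\log K/\log\log\ell\to\infty$.*

The upper bound is Eq. 3. The lower bound needs a different reader from that of Theorem 1, because it cannot afford a polynomial loss in contrast.

We turn an arbitrary circuit of exclusive-or gates into a reader whose lowest modes are the consistent states of the circuit. The eigenvalue of each mode is a weighted count of the active wires and gates. We then supply a circuit of nearly linear size with exponentially many lightest states. Pairing each wire with its negation keeps the intermediate steps of the computation from splitting the degeneracy (Appendix D).

Table 1 collects the results for the four-letter alphabet.

## 5. Limitations of the results and open questions

1. The constructions need long codons or large alphabets. We do not know whether an accurate symmetric reader can reach the counts 20 and 25 on the natural graphs. For 64 codons and contrast below 2, Eq. 3 allows at most 10, including the ground state.

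2. We count critical modes. We do not show that a population at the transition would use that many amino-acids.

3. The rates are designed, and they depend on checksums of many letters. The examples show that the topology of errors alone does not imply Eq. 1. They do not suggest that natural readers are of this kind.

4. The theorem of Tlusty (2007b) is unaffected. It follows from that theorem that our eigenspaces that violate Eq. 1 are not tight.

5. The least contrast that violates Eq. 1 for four letters lies between $\ell/6$ and a power of $\ell$, and we have not determined that power. For fixed $K$, we also do not know whether $m(\ell,q,K)$ is linear in $\ell$.

**Tables**

| Allowed contrast | Largest number of modes | Source |
|---|---|---|
| $K<2$ | $3\ell$ | Eq. 3 and the uniform reader |
| $(\log\ell)^{\omega(1)}\le K\le\ell$ | $\exp(K^{1+o(1)})$ | Theorem 2 |
| $K=\ell^{A(\delta)}$ | at least $N^{1-\delta}$ | Theorem 1 |
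| unrestricted | $N^{1-o(1)}$ | Theorem 1 |

Table 1. **The number of modes for long four-letter codons.** Here $N=4^\ell$ and $\ell\to\infty$. The coloring number is $N^{1/2+o(1)}$.

**Appendix A**

*Checksums and sectors* – Let $q=p^e$ with $p$ prime, and write each letter as $e$ digits in $\mathbb F_p$. Divide the digits of the codon into blocks. Call one digit of each block its *reference* digit, and call the others *data* digits. A codon is then a pair $(y,z)$, where $y$ lists the sums of the blocks and $z$ lists the data digits.

Let $\mathcal C$ be the additive group of all $z$. We identify a character $\chi$ of $\mathcal C$ with a word of digits that vanishes at the reference positions, so that $\chi(z)=\exp(2\pi i\,\chi\cdot z/p)$. The *sector* $\chi$ consists of the functions $\psi(y)\chi(z)$. The sectors are orthogonal and span all complex functions. They are invariant under any Laplacian whose rates are unchanged by translations of $z$. Passing to complex functions does not change multiplicities.

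The sector $\chi$ is spanned by the characters of the whole codon space whose words $\xi$ arise from $\chi$ by adding a constant to all digits of each block. On such a character,

$$(\mathrm A1)\qquad \Delta_0=q\cdot\#\{\text{nonzero letters of }\xi\}.$$

The sector is silent when this number is the same for all these $\xi$.

*Adding letters and positions* – If $\ell'\le\ell$ and $q'\ge2$ divides $q$, then

$$(\mathrm A2)\qquad m(\ell,q,qK)\ge m(\ell',q',K).$$

Take a reader $\Delta'$ on the smaller graph with rates in $[1,K]$. Let $\pi$ keep $\ell'$ positions and merge the letters into $q'$ classes of equal size. If $\pi x\ne\pi x'$, give the edge $xx'$ the rate of its image multiplied by $q'/q$. If $\pi x=\pi x'$, give it the rate $q'K$.

On functions of $\pi x$, the new Laplacian acts as $\Delta'$. On their orthogonal complement it is at least $2q'K$, since the fibers of $\pi$ are products of complete graphs. As $\lambda_2(\Delta')\le q'K$, the number of modes is unchanged. The new contrast is at most $qK$.

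**Appendix B**

*A weighted code with many extremal words* – We use the classical count of minimum-weight Reed–Solomon words, which also underlies the spectra of Wenger graphs (Cioabă et al., 2014). We adjust the weights so that all the extremal words lie in a prescribed product set.

**Lemma B.** *Let $\mathcal C$ be a finite $\mathbb F_p$-vector space whose character group is $V_1\times\dots\times V_k$, with $k\ge2$. Let $r$ be a power of $p$ with $r\ge4k$ and $r\ge|V_j|$ for all $j$, and put $L=r^2$. Let $A_j=-A_j$ be nonempty subsets of $V_j\setminus\{0\}$. Then there are elements $s_1,\dots,s_L\in\mathcal C$, weights $w_i\in[1,3]$, a number $\theta\in[0,L/2]$ and a set $Z\subseteq\prod A_j$ with the following properties:*

- $|Z|\ge(2k)^{-k}\prod_j|A_j|$;
- *the function $\varphi(\chi)=\sum_iw_i\operatorname{Re}\chi(s_i)$ equals $\theta$ on $Z$;*
- *$\varphi(\chi)\le\theta-1$ for every other nonzero $\chi$.*

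*Proof.* Choose distinct points $\beta_1,\dots,\beta_k\in\mathbb F_r$ and $\mathbb F_p$-linear injections $\iota_j:V_j\to\mathbb F_r$. For $\chi=(\chi_1,\dots,\chi_k)$, let $f_\chi$ be the polynomial of degree less than $k$ with $f_\chi(\beta_j)=\iota_j(\chi_j)$. Define

$$(\mathrm B1)\qquad\varphi(\chi)=2r\cdot\#\{\alpha\in\mathbb F_r:f_\chi(\alpha)=0\}+\#\{j:\chi_j\in A_j\}.$$

This equals $\sum_\alpha h_\alpha(f_\chi(\alpha))$, where $h_\alpha$ is $2r$ times the indicator of $0$, plus the indicator of $\iota_jA_j$ if $\alpha=\beta_j$.

Expand each $h_\alpha$ in the $r$ additive characters of $\mathbb F_r$. The first term contributes 2 to every coefficient. The second contributes a number in $[-1,1]$, which is real because $A_j=-A_j$. An additive character evaluated at $f_\chi(\alpha)$ is multiplicative in $\chi$, so it equals $\chi(s)$ for some $s\in\mathcal C$. This gives $\varphi$ the stated form.

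For $\chi\ne0$, the polynomial $f_\chi$ has at most $k-1$ roots. Hence the integer $\varphi(\chi)$ is at most $\theta=2r(k-1)+k\le L/2$. Let $Z$ be the set of nonzero $\chi$ where equality holds. It lies in $\prod A_j$.

There are $(r-1)\binom{r-k}{k-1}$ polynomials of degree $k-1$ with $k-1$ distinct roots outside $\{\beta_j\}$. Multiply the maps $\iota_j$ by independent uniform elements of $\mathbb F_r^*$. Each of these polynomials then equals $f_\chi$ for some $\chi\in\prod A_j$ with probability $\prod_j\big(|A_j|/(r-1)\big)$. So for some choice of multipliers,
$$|Z|\ge\binom{r-k}{k-1}(r-1)^{1-k}\prod_j|A_j|\ge(2k)^{-k}\prod_j|A_j|.\qquad\square$$

**Appendix C**

*A network on the checksums* – Theorem 1 rests on the following statement.

**Lemma C.** *Divide the digits into $B$ blocks of $b+1\ge2$ digits each, and put $T=p^B$. Apply Lemma B to the group $\mathcal C$ of data digits. Suppose that $2^{B/2}\ge16pbL$, and that $\Delta_0$ acts as one and the same scalar $\kappa$ on all sectors $\chi\in Z$. Then there is a reader with exactly $|Z|$ modes and contrast at most $3q\ell T^{40}$.*

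For the proof, a *network* is a graph on the $T$ checksum vectors in which each edge has a rate and a *shift*. An edge from $y$ to $y'=y+te_j$ has shift $0$ or $te_i$, where $i$ is a data digit of block $j$. The reversed edge has the opposite shift.

Such an edge stands for all the errors $(y,z)\to(y',z+\text{shift})$. Each of them changes one digit, so it is an edge of the codon graph. In the sector $\chi$, the resulting Laplacian $\Delta_\chi$ has the form

$$(\mathrm C1)\qquad\sum_{\text{edges}}\text{rate}\cdot|\psi(y)-\chi(\text{shift})\psi(y')|^2 .$$

Below, shifts are zero unless stated otherwise. Note that $L\ge64$ and $T\ge(32L)^2$.

*The layout* – Write the points of $\{0,1\}^B\subseteq\mathbb F_p^B$ as $(u,v,\text{flag})$, where the flag is one bit and $u$ and $v$ each have at least $B/2-1$ bits. Let *row* $u$ be the subcube $\{(u,*,0)\}$, and let *column* $v$ be the subcube $\{(*,v,1)\}$. These subcubes are disjoint, and each row is joined to each column by one edge. There are at least $8pbL$ rows and at least as many columns.

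To each of $2L$ indices $a$, assign a row, a column, and a spare row whose label differs from that of its row in one bit. Take a spanning tree of the union of its row and its column. For each pair $a<a'$, include the edge from the row of $a$ to the column of $a'$. Call this part of the network the *mixer*.

Group the indices into pairs $(i+,i-)$, for $i=1,\dots,L$. Put $t=4pb$. Give each $i$ new rows $u_1,\dots,u_t$ and new columns $v_1,\dots,v_{t+1}$, such that $u_{2h}$ is the bitwise complement of $u_{2h-1}$ and $v_{2h}$ is the complement of $v_{2h-1}$ for $h\le t/2$. These choices are possible. Among the rows, and likewise among the columns, there are at least $4pbL$ complementary pairs. We need $2pbL$ of them, and the other choices spoil at most $4L$.

*Link* $i$ is a path that starts in the row of $i+$ and at once enters column $v_1$. It passes in turn through row $u_1$, column $v_2$, row $u_2$, and so on, using a shortest path within each. From column $v_{t+1}$ it steps into the row of $i-$ and stops. Its endpoints are the *terminals* $\tau_{i+}$ and $\tau_{i-}$.

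Every coordinate changes at least $2pb$ times along the link, so it increases by 1 at least $pb$ times. Each increase of coordinate $j$ may be given the shift $e_{i'}$ of any data digit $i'$ in block $j$. We can therefore choose the shifts so that their sum along the link is $s_i$.

Join each terminal $\tau_a$ to its neighbor in the spare row of $a$. This neighbor is its *pendant* vertex.

The graph of single-coordinate changes on $\mathbb F_p^B$ stays connected when the pendants are removed. Indeed, the layer with flag 1 is connected, contains no pendant, and is adjacent to every other vertex. We can therefore attach all unused vertices, one at a time, as trees hanging from non-pendant vertices. Trees hanging from the interior of a link belong to that link, and the others belong to the mixer.

The mixer, the links and the pendant edges now cover all the checksum vectors, and they meet only at terminals.

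*Tuning the rates* – Put $\lambda=T^{-2}$. Consider a shift-free network on at most $T$ vertices that consists of disjoint rooted trees and one edge between each two trees. Give the tree edges the rate $T^9$, and give the joining edges rates $c_{aa'}$. Subtract $\lambda|\psi(y)|^2$ from its form for every non-root $y$. Let $S(c)$ be the Schur complement on the roots, that is, the form obtained by minimizing over the other values.

We claim that, for any targets $c^*_{aa'}\in[1,T]$, there are rates with $|c_{aa'}-c^*_{aa'}|\le\frac12$ such that:

- the block of the form on the non-roots is at least $I$;
- $S_{aa'}=-c^*_{aa'}$ for $a\ne a'$;
- the row sums of $S$ lie in $[-1,1]$.

Write $\psi=\Pi\zeta+\psi'$, where $\Pi\zeta$ extends the root values $\zeta$ constantly over the trees and $\psi'$ vanishes at the roots. Then $|\Pi\zeta|^2\le T|\zeta|^2$. By Cauchy–Schwarz along the paths to the roots, the tree edges contribute at least $T^7|\psi'|^2$. The rest of the form, $P$, satisfies $P\ge-\lambda$ and $\|P\|\le3T^2$. Hence the non-root block is at least $T^7/2$, and
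$$0\le P(\Pi\zeta)-S(\zeta)\le\frac{9T^5}{T^7/2}\,|\zeta|^2\le\frac{|\zeta|^2}T .$$

Moreover, $P(\Pi\zeta)$ differs from $\sum c_{aa'}|\zeta_a-\zeta_{a'}|^2$ by at most $|\zeta|^2/T$. So $S(c)$ is within $2/T$, in operator norm, of the Laplacian with rates $c$. This gives the bound on the row sums.

It also shows that the continuous map $c_{aa'}\mapsto c^*_{aa'}+c_{aa'}+S_{aa'}(c)$ sends the box $|c_{aa'}-c^*_{aa'}|\le\frac12$ into itself. Brouwer's theorem gives a fixed point, which proves the claim.

Now put $\Theta=12L+2\theta\in[12L,13L]$. Apply the claim to the mixer, with the terminals as roots and all targets equal to 1. Apply it to link $i$, with the last edge of the path as the joining edge and with target $\Theta w_i/(36-w_i^2)\in[1,T]$.

A link is a tree, so its shifts can be removed by multiplying the values of $\psi$ by phases. Their only effect on its Schur complement is to multiply the two off-diagonal entries by $\chi(s_i)$ and its conjugate.

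Let $M_\chi$ be the Schur complement of the whole matrix $\Delta_\chi-\lambda$ on the terminals, and let $J$ be the all-ones matrix. We want

$$(\mathrm C2)\qquad M_\chi=\Theta\,G_\chi^{-1}-J,\qquad G_\chi=\bigoplus_{i=1}^L\begin{pmatrix}6&w_i\chi(s_i)\\ w_i\overline{\chi(s_i)}&6\end{pmatrix}.$$

The off-diagonal entries already agree. The diagonal entries on both sides are independent of $\chi$, so it suffices to match the row sums at $\chi=0$.

On the right these sums are $\Theta/(6+w_i)-2L\in[-2L/3,-L/7]$. On the left, before the pendants are counted, they lie in $[-3,3]$. We must therefore add to the diagonal entry of $\tau_a$ a number $-\mu_a$, with $1\le\mu_a\le L$.

A pendant edge of rate $\pi_a>\lambda$ adds $-\lambda\pi_a/(\pi_a-\lambda)$ to that entry. So we take $\pi_a=\lambda\mu_a/(\mu_a-\lambda)$, and Eq. C2 holds. Since $\pi_a-\lambda\ge T^{-5}$, the block $X$ of $\Delta_\chi-\lambda$ on the non-terminals satisfies $X\ge T^{-5}$.

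*The spectrum* – We have $3\le G_\chi\le9$ and $\mathbf 1^*G_\chi\mathbf 1=12L+2\varphi(\chi)$. By Cauchy–Schwarz, $J\le(\mathbf 1^*G_\chi\mathbf 1)G_\chi^{-1}$. Therefore

$$(\mathrm C3)\qquad M_\chi\ge2\big(\theta-\varphi(\chi)\big)G_\chi^{-1}.$$

There are three cases.

- If $\chi\in Z$, then $M_\chi\ge0$, and its kernel is spanned by $G_\chi\mathbf 1$. So $\lambda$ is the lowest eigenvalue of $\Delta_\chi$, and it is simple.
- If $\chi\notin Z$ and $\chi\ne0$, then $M_\chi\ge2/9$.
- If $\chi=0$, then Eq. C2 gives $M_0\ge2/9$ on the hyperplane $\sum_a\zeta_a=0$.

To pass to the full matrix in the last two cases, let $\zeta$ and $\eta$ be the terminal and non-terminal parts of $\psi$. Completing the square gives
$$\psi^*(\Delta_\chi-\lambda)\psi=\zeta^*M_\chi\zeta+(\eta+Y\zeta)^*X(\eta+Y\zeta).$$
Here $\|Y\|\le2T^{15}$, because $\|\Delta_\chi-\lambda\|\le2T^{10}$ and $X\ge T^{-5}$. It follows that $|\psi|^2\le9T^{30}|\zeta|^2+2|\eta+Y\zeta|^2$.

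Thus the form is at least $T^{-31}|\psi|^2$ whenever $\zeta^*M_\chi\zeta\ge\frac29|\zeta|^2$. All eigenvalues in the nonzero sectors outside $Z$ are at least $\lambda+T^{-31}$. So are all eigenvalues but one in the zero sector.

Finally add $\varepsilon\Delta_0$, with $\varepsilon=T^{-31}/(2q\ell)$. Every edge of the codon graph now has a positive rate, and no eigenvalue has decreased. The zero sector keeps its eigenvalue 0. Each sector in $Z$ is shifted by exactly $\varepsilon\kappa\le\varepsilon q\ell<T^{-31}$.

Hence $\lambda_2=\lambda+\varepsilon\kappa$, with multiplicity $|Z|$. The contrast is at most $1+T^9/\varepsilon\le3q\ell T^{40}$. This proves Lemma C. $\square$

*Proof of Theorem 1(a)* – Let $\sigma$ be a multiple of $q$ with $q^\sigma\ge4\ell$. Take codons of length $\ell'=B'h\sigma\le\ell$. Divide them into $B'$ groups, each consisting of $h$ segments of $\sigma$ letters.

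The $e$ digit positions of the letters divide each group into $e$ blocks. The first letter of the group supplies their reference digits. Thus $B=eB'$ and $b=h\sigma-1$.

Apply Lemma B with $r=q^\sigma$ and with one factor $V_j$ for each of the $k=hB'$ segments. Let $A_j$ consist of the patterns in which all $q$ letters occur equally often, a reference letter being counted as 0. These sets are symmetric and do not contain zero. The balanced composition is the most frequent of at most $(\sigma+1)^q$ compositions, so
$$|A_j|\ge q^{\sigma-1}(\sigma+1)^{-q}.$$

Adding constants to the blocks adds one fixed letter to all the letters of a group, and this preserves balance. By Eq. A1, all sectors in $\prod A_j$ are silent, with $\kappa=(q-1)\ell'$.

Since $b\le r$, the size condition of Lemma C holds when $B'\ge C_1\sigma$, for an integer $C_1$ depending only on $q$. We obtain a reader with

$$(\mathrm C4)\qquad m\ge q^{\ell'}\big(2kq(\sigma+1)^q\big)^{-k}\ge q^{\ell'}\exp\big(-C_2\,\ell\log\ell/\sigma\big)$$

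and with contrast at most $3q\ell\,q^{40B'}$, where $C_2$ depends only on $q$. Eq. A2 extends it to length $\ell$.

For the first assertion, let $\sigma$ be the largest multiple of $q$ below $\sqrt{\ell/(2C_1)}$, and take $h=1$ and $B'=\lfloor\ell/\sigma\rfloor$. Then $\ell-\ell'<\sigma$, and Eq. C4 gives the stated bound.

For the second assertion, let $\sigma$ be within $q$ of $C_3\log\ell$, where $C_3$ is large in terms of $q$ and $\delta$. Take $B'=C_1\sigma$ and $h=\lfloor\ell/(B'\sigma)\rfloor$. Then $\ell-\ell'=O(\log^2\ell)$, Eq. C4 gives $m\ge N^{1-\delta}$, and the contrast is polynomial in $\ell$. $\square$

*Proof of Theorem 1(b)* – Let $\sigma=\lfloor c\sqrt e\rfloor$, where $c>0$ is a small constant depending on $p$, and let $h=\lfloor e/\sigma\rfloor$. Use the alphabet of size $q'=p^{h\sigma}$, and divide each letter into $h$ blocks of $\sigma$ digits. Thus $B=h\ell$.

Apply Lemma B with $r=p^\sigma$, with one factor for each block, and with $A_j=V_j\setminus\{0\}$. For large $e$, the size conditions of both lemmas hold.

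If $\chi\in\prod A_j$, then $\chi$ is nonconstant on every block. So every letter of every word $\xi$ in Eq. A1 is nonzero, and the sector is silent with $\kappa=q'\ell$. Lemma C gives
$$m\ge(q')^\ell(4pB)^{-B}=N\exp\big(-O(\sqrt e\log e)\big),$$
and Eq. A2 enlarges the alphabet to $q$. $\square$

**Appendix D**

*From a circuit to a reader* – Consider a set of *wires* and a list of *gates*, each gate being a set of three distinct wires. An assignment $\xi$ of bits to the wires is *consistent* if every gate contains an even number of ones. A gate is *active* if it contains a one. Given numbers $\varepsilon_a\ge1$, define

$$(\mathrm D1)\qquad U(\xi)=2\sum_{\text{wires }a}\varepsilon_a\xi_a+4\cdot\#\{\text{active gates}\}.$$

**Lemma D.** *Suppose that nonzero consistent assignments exist, and let $U_*$ be the minimum of $U$ over them. There is a reader on binary words of length $2\cdot\#\text{wires}+4\cdot\#\text{gates}$, of contrast $O(U_*+\max_a\varepsilon_a)$, whose number of modes is the number of nonzero consistent assignments attaining $U_*$.*

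The proof twists blocks of bits by functions of their parities, a device familiar from the nonlinear perfect codes of Vasil'ev (1962).

*Proof.* Give each wire a block of two bits indexed by $\mathbb F_2$. Give each gate a block of four bits indexed by $\mathbb F_2^2$. In each block the reference bit has index 0. Write $\chi_\beta[h]$ for the digit of $\chi$ at index $h$ of block $\beta$, and put $\xi_a=\chi_a[1]$.

In the sector $\chi$, flipping bit $h$ of block $\beta$ acts by flipping $y_\beta$ and multiplying by $(-1)^{\chi_\beta[h]}$.

Each gate $j$ labels its three wires by the three nonzero vectors $h_{ja}\in\mathbb F_2^2$. In each block $\beta$, call the flip of the bit with index $\eta_\beta(y)$ *fast*, where

$$(\mathrm D2)\qquad\eta_a(y)=\sum_{j\ni a}y_j,\qquad\eta_j(y)=\sum_{a\in j}y_ah_{ja}.$$

Since $\eta_\beta$ does not depend on $y_\beta$, this defines a set of undirected edges. In each sector, their Laplacian is a signed Laplacian on the cube of all $y$. For $a\in j$, the product of the signs around a square in the directions $a$ and $j$ is $-1$ raised to the power

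$$(\mathrm D3)\qquad\xi_a+\chi_j[\eta_j]+\chi_j[\eta_j+h_{ja}].$$

Call $\chi$ *flat* if Eq. D3 vanishes modulo 2 for all $j$, all $a\in j$ and all values of $\eta_j$. This says that each $\chi_j$ is linear and that $\chi_j[h_{ja}]=\xi_a$. The flat sectors therefore correspond one-to-one to the consistent assignments.

Suppose $\chi$ is not flat, and let $j$ be a gate where the condition fails. The parities of the three wires of $j$ produce every value of $\eta_j$. So every four-dimensional subcube in the directions of $j$ and its wires contains a negative square.

A connected signed graph with a negative cycle has a positive definite Laplacian. There are only finitely many signings of the four-dimensional cube, and these subcubes partition the $y$-cube. Hence the fast Laplacian in this sector is at least an absolute constant $c_0>0$.

Suppose $\chi$ is flat, and put
$$Q(y)=\sum_j\sum_{a\in j}\xi_ay_jy_a .$$
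Flipping $y_\beta$ changes $Q$ by $\chi_\beta[\eta_\beta(y)]$ modulo 2. Multiplication by $(-1)^Q$ therefore turns the fast Laplacian into the ordinary Laplacian of the cube. Its kernel is spanned by $\psi_\chi=(-1)^Q$, and its other eigenvalues are at least 2.

Now give all flips in the block of wire $a$ the rate $\varepsilon_a$, and all flips in gate blocks the rate 1. Add $\Lambda$ to the rate of every fast edge. Consider a flat sector and a block $\beta$.

- If $\chi_\beta\ne0$, then $\chi_\beta$ is a nonzero linear form, so $\sum_h(-1)^{\chi_\beta[h]}=0$. The uniform flips of this block act as the scalar $2\varepsilon_a$ for a wire, or 4 for a gate.
- If $\chi_\beta=0$, then $Q$ does not depend on $y_\beta$. The Laplacian of these flips annihilates $\psi_\chi$.

Thus $\psi_\chi$ is an exact eigenfunction with eigenvalue $U(\xi)$. On the orthogonal complement of all these eigenfunctions, the Laplacian is at least $\Lambda\min(c_0,2)$. Taking $\Lambda=2U_*/\min(c_0,2)$ proves the lemma. $\square$

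*A coset with many lightest words* – Let $n=2^\nu$ be large, and put $k=\lceil\sqrt\nu\rceil$ and $\rho=(4k)^{-k}$. Divide the $\nu$ bits of an element of $\mathbb F_n$ into $k$ nonempty groups of at most $k$ bits. Apply Lemma B with $p=2$, $r=2^k$ and $A_j=V_j\setminus\{0\}$, regarding the elements of $\mathbb F_n$ as the characters. Put
$$\omega(x)=\tfrac12\Big(\sum_iw_i-\varphi(x)\Big).$$

This is a weighted count of the ones among $L=4^k$ linear forms in the bits of $x$, with weights in $[1,3]$. For $x\ne0$ it is at least $\omega_0=\frac12(\sum_iw_i-\theta)\ge L/4$. Equality holds for a fraction at least $\rho$ of the nonzero $x$.

Put $d=\lfloor n\rho/4\rfloor$ and $g=\lfloor d/\nu\rfloor\ge1$. For nonzero multipliers $\mu_\alpha\in\mathbb F_n$ and a polynomial $f$ over $\mathbb F_n$, define
$$\Omega(f)=\sum_{\alpha\in\mathbb F_n}\omega\big(\mu_\alpha f(\alpha)\big).$$
A nonzero $f$ of degree at most $n-d$ has $\Omega(f)\ge d\omega_0$. If its degree is at most $n-d-g$, then $\Omega(f)\ge(d+g)\omega_0$.

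There are $\binom nd$ monic polynomials of degree $n-d$ with $n-d$ distinct roots. For independent uniform multipliers, each of them has $\Omega=d\omega_0$ with probability at least $\rho^d$. Fix multipliers for which at least $\binom nd\rho^d\ge4^d$ of them do.

We now sort these polynomials by their $g$ leading coefficients, as in constructions of dense lists of codewords (Justesen and Høholdt, 2001; Dumer et al., 2003). There are at most $n^g\le2^d$ classes. So there is a polynomial $f_0$ of degree $n-d$ such that the coset
$$\{f_0+f:\deg f\le n-d-g\}$$
has minimum weight $d\omega_0$, attained at least $2^d$ times.

*Proof of Theorem 2* – Take as input wires the bits of the coefficients of $f$, where $\deg f\le n-d-g$, together with one *flag* bit $\xi_0$. We compute all the $nL$ linear forms that enter $\Omega(\xi_0f_0+f)$.

A polynomial of degree less than $n$ can be evaluated at all points of $\mathbb F_n$ with $O(n\nu^2)$ additions and multiplications by constants (Gao and Mateer, 2010). Each such operation costs $O(\nu^2)$ exclusive-or gates, and each of the linear forms costs $O(\nu)$ more. The circuit therefore has $S=n\exp(O(\sqrt\nu))$ wires and gates. After discarding identically zero wires and trivial gates, each gate has three distinct wires. The consistent assignments correspond one-to-one to the pairs $(\xi_0,f)$.

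Write $\Omega=\sum_au_a\xi_a$, where $u_a\ge0$ and $\sum_au_a\le3nL$. Let $D_a$ be the number of gates that contain wire $a$. Set $\varepsilon_a=1+Wu_a$, with $W$ to be chosen below. An active gate contains exactly two ones, so this circuit contributes
$$\sum_a2(1+D_a)\xi_a+2W\Omega$$
to Eq. D1.

For each wire $a$ other than the flag, add a new wire $\bar a$ with $\varepsilon_{\bar a}=1+D_a$, and a new gate containing $a$, $\bar a$ and the flag.

When $\xi_0=1$, every new gate is active and $\xi_{\bar a}=1-\xi_a$. The new wires then cancel the dependence of the first sum on $\xi$, and
$$U=U_0+2W\,\Omega(f_0+f)$$
for a constant $U_0=O(S)$ that does not depend on $W$. When $\xi_0=0$ and $f\ne0$, we have $U\ge2W(d+g)\omega_0$.

Choose $W=U_0/(g\omega_0)$. Then all minimizers have $\xi_0=1$, there are at least $2^d$ of them, and $U_*=U_0(1+2d/g)$. Also $\varepsilon_a=O(Sn/g)$ for every wire.

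Lemma D and Eq. A2 now give a reader over any fixed even alphabet, with length and contrast at most $n\exp(C'\sqrt\nu\log\nu)$. Its number of modes satisfies
$$\log_2m\ge d\ge n\exp\big(-C'\sqrt\nu\log\nu\big).$$
Here $C'$ depends only on $q$, and Eq. A2 allows any greater length within the same bound on the contrast.

Given $K\le\ell$, take the largest $\nu$ with $2^\nu\exp(C'\sqrt\nu\log\nu)\le K$. This gives the lower bound of Theorem 2. $\square$
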